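# A direct proof that sparse coding separates classes in the FlyModel

Claude

*Autonomous unpublished manuscript*

## Abstract

The FlyModel of Shen, Dasgupta and Navlakha learns classes one after another by accumulating sparse binary codes. Its main theorem states that the codes of dissimilar prototypes form classes that are $(1/N_o-f(\xi))$-separated, where $N_o$ is the largest class size and $f(\xi)$ bounds the fractional overlap of two codes. The original derivation passes through a more general theorem about noisy data. Here, we obtain the result from two one-line estimates, with no auxiliary lemma. The margin we get is the stated one multiplied by the number of active units, and it is best possible. The same estimates show that the learning rule eventually classifies every prototype correctly, without any analysis of convergence to class means.

## Introduction

A network that is trained on new classes often loses the old ones. Shen, Dasgupta and Navlakha [1, 2] proposed a remedy modeled on fruit fly olfaction: encode each input sparsely, then strengthen only the synapses from the active units to the correct output. Their main theorem [1, Theorem 2] explains why the encoding helps. However a set of sufficiently dissimilar prototypes is labeled, each code has a larger dot product with its own class mean than with any other. They deduce this from a theorem about noisy prototypes (Theorem 9 of their Supplement). Two further results, on estimating class means and on tolerating errors in them (Theorems 5 and 8), turn separation into a learning guarantee.

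Three earlier lines of work are close to ours: 1) superimposed codes, where Kautz and Singleton [3] showed that if binary words have weight $\ell$ and pairwise overlaps at most $t$, then no word is covered by $s$ others when $st<\ell$; 2) associative memories with clipped synapses, from Willshaw et al. [4] to the per-class Bloom filters of Sinha and Ram [5]; and 3) hyperdimensional computing, where Thomas et al. [6, Theorem 2] decode a sum of $s$ codewords by splitting a dot product into signal and cross-talk. The last argument charges for cross-talk whether or not the query belongs to the sum, so its threshold for normalized overlaps is $1/(2s)$ rather than $1/s$.

Here, we prove the separation theorem by an averaged form of the Kautz–Singleton count. Because codes are non-negative, a class mean dominates a $1/N_o$ fraction of each of its members, coordinate by coordinate. Overlaps within a class therefore never have to be estimated. The idea is classical, and our contribution is to show that both the theorem and the learning guarantee need nothing more. None of the results cited above is used in our proofs.

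## Results

### The prototype model

We first recall the separation condition of [1].

**Definition 1.** Let $\gamma>0$. Classes with distributions $\pi_1,\dots,\pi_k$ are *$\gamma$-separated* if every point $z$ of every class $j$ satisfies
$$
\mathbb E_{Z\sim\pi_j}[z\cdot Z]\;\ge\;\gamma+\mathbb E_{Z'\sim\pi_{j'}}[z\cdot Z']\qquad\text{for all } j'\ne j .
$$

**Prototypes.** The data are non-zero vectors $p_1,\dots,p_N$ in a set $\mathcal X\subset\mathbb R^d$, with arbitrary labels $y_i\in\{1,\dots,k\}$. Write $\hat x=x/\|x\|$. For some $\xi\in[0,1)$,
$$
\hat p_i\cdot\hat p_h\le\xi\qquad\text{whenever } i\ne h. \tag{1}
$$
The classes $C_j=\{i:y_i=j\}$ are non-empty, and $N_o=\max_j|C_j|$.

**Sparse coding.** The map $\phi:\mathcal X\to\{0,1\}^m$ activates exactly $\ell\ge1$ units for each input. (In [1], the letter $k$ denotes both this number and the number of classes.) For a non-decreasing function $f:[-1,1]\to[0,1]$, it satisfies
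$$
\phi(x)\cdot\phi(x')\le \ell\, f(\hat x\cdot\hat x')\qquad\text{for all } x,x'\in\mathcal X. \tag{2}
$$
Put $z_i=\phi(p_i)$. In the encoded data set, $\pi_j$ is the empirical distribution of class $j$, so
$$
\mathbb E_{Z\sim\pi_j}[z\cdot Z]=z\cdot\mu_j,\qquad\text{where}\quad \mu_j=\frac1{|C_j|}\sum_{h\in C_j}z_h .
$$

We have spelled out three conventions that are implicit in the main text of [1]: exact sparsity, monotonicity of $f$, and equal weights within a class. The theorem is false if any one of them is dropped (Methods).

### Two estimates give the separation theorem

**Theorem 2.** *Let $\gamma=1/N_o-f(\xi)$. For all $i\in C_j$ and $j'\ne j$,*
$$
z_i\cdot\mu_j-z_i\cdot\mu_{j'}\;\ge\;\ell\gamma .
$$
*In particular, whenever $\gamma>0$ (as Definition 1 requires), the data set $\{(\phi(p_i),y_i)\}_{i=1}^N$ is $\ell\gamma$-separated, and hence $(1/N_o-f(\xi))$-separated.*

*Proof.* Codes are non-negative, so $\mu_j\ge z_i/N_o$ in every coordinate, and therefore $z_i\cdot\mu_j\ge\ell/N_o$. By (1) and (2), each code in class $j'$ has dot product at most $\ell f(\xi)$ with $z_i$, and therefore so does their average $\mu_{j'}$. Subtract. $\square$

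The margin $\ell\gamma$ is attained. Moreover, at $\gamma=0$ two classes can have identical means, in which case no linear classifier separates them (Methods).

### The same estimates show that partial freezing learns and does not forget

What does this imply for the learning rule? We consider partial freezing with no decay and with weights capped at 1, as in the experiments of [1]. Each class has a weight vector $w_j\in[0,1]^m$, which we start at zero. When a prototype $p_i$ of class $j$ is presented, only $w_j$ changes:
$$
w_j\leftarrow\min(1,\;w_j+\beta z_i),
$$
where $\beta>0$ and the minimum is taken coordinate-wise. The predicted label of $x$ is $\arg\max_j w_j\cdot\phi(x)$.

**Theorem 3.** *Suppose that $\gamma>0$, or equivalently that $\rho=N_of(\xi)<1$. Present prototypes in any order, and let $n_h$ be the number of presentations of $p_h$ so far. The correct label of $p_i$ has strictly the highest score if either*

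*(a) $\beta n_i>\rho$, or*

*(b) $n_i=\max_h n_h\ge1$.*

*Proof.* Increments are non-negative, so $w_j=\min\big(1,\beta\sum_{h\in C_j}n_hz_h\big)$. Put $u_h=\min(1,\beta n_h)$ and $u=\max_hu_h$, and let $j=y_i\ne j'$. The codes are binary, and $\min(1,\cdot)$ is non-decreasing and subadditive on $[0,\infty)$. Hence, in every coordinate,
$$
w_j\ge u_iz_i\qquad\text{and}\qquad w_{j'}\le u\sum_{h\in C_{j'}}z_h .
$$
Taking dot products with $z_i$ gives $z_i\cdot w_j\ge\ell u_i$ and $z_i\cdot w_{j'}\le\ell\rho u$. In case (a), $u_i>\rho\ge\rho u$. In case (b), $u_i=u>\rho u$. $\square$

By (a), a prototype seen more than $\rho/\beta$ times is classified correctly from then on, whichever prototypes follow. The classifier is thus perfect once every prototype has been seen that often. By (b), during a single pass through the prototypes, all those seen so far are classified correctly, for any learning rate.

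## Discussion

We proved the separation theorem of [1] by keeping one term of the correct class mean and bounding every term of the others. The proof needs no noise model and no intermediate theorem. Applying the same two bounds to the weights themselves also removes mean estimation and perturbation from the learning guarantee for prototypes.

The brevity does not depend on the absence of noise. Replace each $p_i$ by a distribution $\nu_i$ on a set $B_i\subset\{x\in\mathcal X:\|\hat x-\hat p_i\|\le\varepsilon\}$, where $\xi+2\varepsilon\le1$, and let each class be the equal mixture of its $\nu_i$. Suppose that $\mathbb E_{X\sim\nu_i}[\phi(x)\cdot\phi(X)]\ge a\ell$ for all $i$ and all $x\in B_i$. Keeping only the component $\nu_i$ shows that $\phi(x)$ scores at least $a\ell/N_o$ against its own class mean. For $x'\in B_h$ with $h\neq i$,
$$
\hat x\cdot\hat x'=\hat p_i\cdot\hat p_h+(\hat x-\hat p_i)\cdot\hat x'+\hat p_i\cdot(\hat x'-\hat p_h)\le\xi+2\varepsilon ,
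$$
so every other score is at most $\ell f(\xi+2\varepsilon)$. The margin is therefore at least $\ell\,\big(a/N_o-f(\xi+2\varepsilon)\big)$.

Our comparison is with the derivation described in the main text of [1]. We did not have access to its Supplement or to the proofs in the journal version [2]. We therefore do not claim that the noisy statement above coincides with their Theorem 9, and their argument may reduce to similar estimates once the noise is removed. Finally, condition (2) is a hypothesis here, as it is in the original theorem. Verifying it for a particular random projection is a separate question.

## Methods

**The margin is best possible.** Fix integers $n,\ell\ge1$ and $t\ge0$ with $nt\le\ell$. Let $\mathcal X$ consist of $2n$ orthonormal prototypes, split into two classes of size $N_o=n$. For each of the $n^2$ pairs of prototypes with different labels, create $t$ units that are active for that pair alone. Then give each prototype $\ell-nt$ private units.

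Every code has exactly $\ell$ ones. Distinct codes in the same class are disjoint, and codes in different classes share $t$ units. Conditions (1) and (2) hold for any $\xi\in[0,1)$, with $f(s)=t/\ell$ for $s<1$ and $f(1)=1$. For $i\in C_j$ and $j'\neq j$,
$$
z_i\cdot\mu_j-z_i\cdot\mu_{j'}=\ell/n-t=\ell\gamma .
$$
When $nt=\ell$, we have $\gamma=0$, and each unit is active for exactly one prototype in each class. Thus $\mu_1=\mu_2$. Every affine function then has the same average on the two classes, so it cannot separate them.

**The three conventions are needed.**

- *Exact sparsity.* If codes could have fewer than $\ell$ ones, then $\phi\equiv0$ and $f\equiv0$ would satisfy (2). The margin would be $0$, although $\gamma=1/N_o$.
- *Monotonicity.* Let $\mathcal X$ consist of two orthogonal prototypes with different labels and the same code. Take $\xi=1/2$, with $f(1/2)=0$ and $f=1$ elsewhere. Then (1) and (2) hold and $\gamma=1$, but the margin is $0$. For an arbitrary $f$, Theorems 2 and 3 hold, with the same proofs, after replacing $f(\xi)$ by $\sup_{s\le\xi}f(s)$.
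- *Equal weights.* In the construction above, take $n\ge2$, $t\ge1$ and $\ell>nt$, so that $\gamma>0$. If $z_i$ has probability $q$ within its class, its margin is $q\ell-t$, which is negative for $q<t/\ell$.
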